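# Rate-distance trade-offs for stabilizer codes with small weighted separators

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum code whose qubits are poorly connected cannot have both high rate and large distance. Baspin, Guruswami, Krishna and Li proved that an $[\![n,k,d]\!]$ stabilizer code obeys $kd^{(1-c^2)/c}=O(n)$ if its connectivity graph has separation profile $O(r^c)$, where $0<c<1$. They conjectured the larger exponent $2(1-c)/c$, which would match the Bravyi–Poulin–Terhal bound.

We give the vertices costs and compare the cost of a separator with the $\ell^q$-mean of all the costs. If the resulting profile is $O(r^c)$, with $2\le q\le\infty$ and $c\ge 1/q$, we prove
$$k\,d^{\frac{1-c^2}{c}+\frac{(1-c)^2}{c(q-1)^2}}=O(n).$$
The case $q=\infty$ is their theorem. Every finite $q$ gives a strictly larger exponent, and $q=2$ gives the conjectured one. For every $c\ge1/2$ and every finite $q\ge2$, we construct LDPC codes that attain the bound up to a constant factor.

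## 1 Introduction

An $[\![n,k,d]\!]$ stabilizer code stores $k$ logical qubits in $n$ physical qubits and survives the loss of any $d-1$ of them. It is specified by a list of commuting Pauli checks. Its *connectivity graph* $G$ has one vertex for each qubit, and two qubits are adjacent when some check acts on both. We ask how the structure of $G$ limits $k$ and $d$.

For checks that are local in $\mathbb R^D$, Bravyi & Terhal [BT] proved $d=O(n^{1-1/D})$. Bravyi, Poulin & Terhal [BPT] then proved
$$kd^{2/(D-1)}=O(n).\tag{1}$$

Baspin & Krishna [BK] replaced locality by a condition on the *separation profile* $s_G(r)$. This is the number of vertices that must be deleted, in the worst case, to break a subgraph on at most $r$ vertices into two non-adjacent parts, each holding at most two thirds of its vertices. For $s_G(r)=O(r^c)$ they obtained $kd^{2(1-c)}=O(n)$. Baspin, Guruswami, Krishna & Li [BGKL] improved this to
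$$kd^{(1-c^2)/c}=O(n).\tag{2}$$

Local graphs in $\mathbb R^D$ have $c=1-1/D$, so (1) corresponds to the exponent $2(1-c)/c$. That exponent was conjectured in [BGKL] for all graphs with $s_G(r)=O(r^c)$. It exceeds the exponent in (2) by $(1-c)^2/c$.

We show that this gap is governed by how much freedom there is in placing a separator. Suppose an adversary assigns a cost $w(v)\ge0$ to each vertex of a subgraph on at most $r$ vertices, so that $w(v)^q$ has average at most $1$. The *$q$-separation profile* $s_{G,q}(r)$ is the worst-case cost of the cheapest balanced separator (Definition 2.3). For $q=\infty$ all costs are at most $1$, and the conditions $s_{G,\infty}(r)=O(r^c)$ and $s_G(r)=O(r^c)$ are equivalent. For smaller $q$ the adversary can concentrate the cost on fewer vertices, so the condition is stronger. Put
$$\gamma(c,q)=\frac{1-c^2}{c}+\frac{1}{(q-1)^2}\cdot\frac{(1-c)^2}{c}.$$

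**Theorem 1.1** (Informal). *Let $q\in[2,\infty]$ and $c\in(0,1)$ with $c\ge1/q$. Every $[\![n,k,d]\!]$ stabilizer code with $s_{G,q}(r)=O(r^c)$ satisfies*
$$kd^{\gamma(c,q)}=O(n).$$

No degree bound is assumed. The condition $c\ge1/q$ excludes no family of unbounded length (Section 2.3). At $q=\infty$ the theorem is (2), and at $q=2$ it has the conjectured exponent. In between, it closes a fraction $1/(q-1)^2$ of the gap. For $c\ge 1/2$, this fraction is exactly right.

**Theorem 1.2** (Informal). *For all $c\in[1/2,1)$ and $q\in[2,\infty)$, there are LDPC codes with $d\to\infty$, $s_{G,q}(r)=O(r^c)$ and $kd^{\gamma(c,q)}=\Omega(n)$.*

Thus, for $c\ge1/2$, the conjectured bound follows from $s_{G,q}(r)=O(r^c)$ for $q=2$ and for no larger $q$. Since $s_G\le s_{G,q}$, letting $q$ grow also shows that, in this range of $c$, some additional hypothesis is needed to raise the exponent in (2).

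The weighted hypothesis follows from several familiar conditions. For a graph $H$ with at least two vertices, define
$$h_p(H)=\min_{f\text{ nonconstant}}\left(\frac{\sum_{uv\in E(H)}|f(u)-f(v)|^p}{\min_{a\in\mathbb R}\sum_v|f(v)-a|^p}\right)^{1/p}.$$
Then $h_2(H)^2$ is the second Laplacian eigenvalue $\lambda_2(H)$.

**Corollary 1.3.** *Consider a family of stabilizer codes, with all constants below uniform over the family.*

1. *Let $1<p\le2$ and $1-1/p<c<1$. If $h_p(H)=O(|H|^{c-1})$ for all induced subgraphs $H$ of $G$, then $kd^{\gamma(c,\,p/(p-1))}=O(n)$. In particular, for $c>1/2$, the condition $\lambda_2(H)=O(|H|^{-2(1-c)})$ gives $kd^{2(1-c)/c}=O(n)$.*
2. *Suppose the qubits are $1$-separated points of hyperbolic space $\mathbb H^D$ and the checks have bounded diameter. Then $kd^{2/(D-2)}=O(n)$ if $D\ge4$. If $D=3$, then $kd^{2-\varepsilon}=O(n)$ for every $\varepsilon>0$.*
3. *If $G$ is doubling and its balls of radius $t\ge1$ have $O(t^D)$ vertices, where $D\ge2$, then (1) holds.*

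For comparison, (2) gives the exponents $3/2$ in $\mathbb H^3$ and $5/6$ in $\mathbb H^4$, where part 2 gives $2-\varepsilon$ and $1$. Part 3 is a theorem of Lu & Ding [LD]. We include it to show that Theorem 1.1 contains their trade-off as well as (2).

The proof of (2) finds a small set $X$ that supports all logical operators, and then cuts $X$ into pieces of size less than $d$. Our main tool, Lemma 3.4, cuts many such sets at once. It produces a single cheap set that meets every one of them in at least $k/4$ qubits. To obtain it, we stop the recursive cutting according to the number of logical qubits a piece holds, rather than its size.

**Related work:** Lu, Fu & Liu [LFL] proved (1) under a regularity condition on the growth of $G$, which Lu & Ding [LD] weakened to the hypothesis of part 3. The proof in [LD] intersects two independent random cuts, as our warmup does. Separators with vertex costs were studied for planar graphs in [Dj, ADGM], and $\ell^q$ conditions on separator costs appear in [St]. For bounded degree, the hypothesis of part 1 says that the $L^p$-Poincaré profile of Hume, Mackay & Tessera [HMT] is $O(r^c)$.

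Theorem 1.2 builds on the constructions of local codes from good quantum LDPC codes in [Po, LWH, WB, LLH]. We take the square complex from Li, Lin & Hsieh [LLH] and assemble the code as a mapping cone, a device used by Hastings [Ha]. The new ingredient is the cellulation placed in each square.

## 2 Background and notation

Throughout, $p\in[1,2]$ is defined by $1/p+1/q=1$. We write
$$\theta=1-p(1-c),\qquad\text{so that}\qquad \theta/p=c-1/q.$$
Implied constants may depend on $c$, $q$ and the constants in the hypotheses. We write $a\asymp b$ for $a=\Theta(b)$.

### 2.1 Stabilizer codes

Fix a stabilizer code, a list of generators, and the connectivity graph $G=(V,E)$. The *outer boundary* $\partial_+U$ consists of the vertices outside $U$ that have a neighbor in $U$. Sets are *decoupled* if they are pairwise disjoint and no edge joins two of them. A set is *correctable* if its erasure can be reversed. We call $X$ a *recovery set* if $V\setminus X$ is correctable.

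**Lemma 2.1** ([BT, BPT]; see also [BGKL, Lemmas 2.3 and 2.4]).

1. *Sets of size less than $d$, and subsets of correctable sets, are correctable.*
2. **Union:** *A union of decoupled correctable sets is correctable.*
3. **Expansion:** *If $U$ and $T\supseteq\partial_+U$ are correctable, so is $U\cup T$.*
4. **Cleaning:** *Every logical Pauli operator has a representative supported in any given recovery set.*
5. *If $V=A\sqcup B\sqcup C$ with $A$ and $B$ correctable, then $k\le|C|$.*

### 2.2 The logical rank of a region

Let $N(U)$ be the $\mathbb F_2$-space of Pauli operators, modulo phases, that are supported in $U$ and commute with every generator. Let $\kappa(U)$ be the rank of the commutation form on $N(U)$. The function $\kappa$ is monotone, and $\kappa(V)=2k$.

**Lemma 2.2.**

1. *If $|U|<d$, then $\kappa(U)=0$. If $X$ is a recovery set, then $\kappa(X)=2k$.*
2. *For disjoint sets, $\kappa(\bigcup_i U_i)\ge\sum_i\kappa(U_i)$. Equality holds if the sets are decoupled.*
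3. *$\kappa(U\setminus Y)\ge\kappa(U)-4|U\cap Y|$.*

*Proof.* If $|U|<d$, every element of $N(U)$ is a stabilizer. The claim for $X$ follows by cleaning.

For disjoint sets, $N(\bigcup_i U_i)$ contains the orthogonal direct sum of the spaces $N(U_i)$. If the sets are decoupled, each generator meets at most one of them. The restriction to $U_i$ of an element of $N(\bigcup_i U_i)$ then lies in $N(U_i)$, so the two spaces coincide.

Finally, $N(U\setminus Y)$ has codimension at most $2|U\cap Y|$ in $N(U)$. Restricting a bilinear form to a subspace lowers its rank by at most twice the codimension. ∎

### 2.3 Separators

Let $U\subseteq V$, and let $\nu,w:U\to[0,\infty)$ be a *mass* and a *cost*. We write $\nu(S)$ and $w(S)$ for their sums over $S$. A set $S\subseteq U$ is a *$(\nu,\zeta)$-separator* if every component of $G[U\setminus S]$ has mass at most $\zeta\nu(U)$. For $\zeta=1/2$ we say *$\nu$-separator*. In that case the components can be grouped into two sides, each of mass at most $\frac23\nu(U)$.

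**Definition 2.3** ($q$-separation profile). $s_{G,q}(r)$ is the least $s$ such that, for every $U$ with $1\le|U|\le r$ and all $\nu$ and $w$ on $U$, some $\nu$-separator $S$ has
$$w(S)\le s\,|U|^{-1/q}\|w\|_q .$$

The hypothesis "$s_{G,q}(r)\le\beta r^c$ for all $r$" therefore provides $\nu$-separators with
$$w(S)\le\beta|U|^{c-1/q}\|w\|_q.\tag{3}$$
Applying (3) to the cost $1+|U|^{1/q}w/\|w\|_q$, or to the cost $1$ if $w=0$, gives a $\nu$-separator with both
$$|S|\le2\beta|U|^c\qquad\text{and}\qquad w(S)\le2\beta|U|^{c-1/q}\|w\|_q.\tag{4}$$

The profile $s_{G,q}$ is nonincreasing in $q$ and is at least $s_G$. Concentrating $\nu$ and $w$ on one vertex shows that $s_{G,q}(r)\ge r^{1/q}$ for $r\le n$. This is why we assume $c\ge1/q$.

**Lemma 2.4.** *Let $c\ge1/q$ and fix $\zeta<1$. Each of the following implies $s_{G,q}(r)=O(r^c)$.*

1. *For all $U,\nu,w$, some $(\nu,\zeta)$-separator has cost $O(|U|^{c-1/q}\|w\|_q)$.*
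2. *For all $U,\nu$, there is a random $(\nu,\zeta)$-separator $S$ with $\sum_{v\in U}\Pr[v\in S]^p=O(|U|^\theta)$.*
3. *$c>1/q$, and condition 1 holds for $\nu\equiv1$.*

*Proof.* At most one component carries more than half of the original mass. While there is one, apply the hypothesis to it. Under condition 1, $O(1)$ rounds suffice. Under condition 3, its size shrinks geometrically, so the process ends and the cost bounds form a geometric series. Condition 2 implies condition 1, since Hölder's inequality gives $\mathbb E\,w(S)=O(|U|^{\theta/p}\|w\|_q)$. ∎

Condition 3 with $q=\infty$ shows that $s_G(r)=O(r^c)$ implies $s_{G,\infty}(r)=O(r^c)$.

**Lemma 2.5.** *Let $\Gamma$ have maximum degree at most $\Delta$. Suppose $\psi:V(G)\to V(\Gamma)$ has fibers of size at most $\Delta$ and sends adjacent vertices to vertices at distance at most $\Delta$. Then $s_{G,q}(r)\le C\,s_{\Gamma,q}(Cr)$ for some $C=C(\Delta)$.*

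*Proof.* Given $U,\nu,w$, let $U'$ be the set of vertices within distance $\Delta$ of $\psi(U)$, and push $\nu$ forward to $U'$. Let $w'(y)$ be the total cost of the $v\in U$ with $\operatorname{dist}(\psi(v),y)\le\Delta$. Then $|U'|\asymp|U|$ and $\|w'\|_q=O(\|w\|_q)$.

Take a cheapest separator $S'$ of $U'$, and put $S=\{v\in U:\operatorname{dist}(\psi(v),S')\le\Delta\}$. Then $w(S)\le w'(S')$. The images of adjacent vertices of $U\setminus S$ are joined by a path in $U'\setminus S'$. Hence $S$ is a $\nu$-separator. ∎

**Lemma 2.6** ([Dj, ADGM]). *A planar graph with any mass $\nu$ and cost $w$ has a $(\nu,2/3)$-separator of cost $O(\|w\|_2)$.*

By Lemma 2.4, planar graphs $\Gamma$ therefore satisfy $s_{\Gamma,q}(r)\le s_{\Gamma,2}(r)=O(\sqrt r)$ for all $q\ge2$.

## 3 Proofs

In Sections 3.1 and 3.2 we assume that $k\ge1$, that $c\ge1/q$, and that $s_{G,q}(r)\le\beta r^c$ for all $r$. Put
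$$\beta'=\frac{\beta}{1-2^{-c}},\qquad R=\Big(\frac{d}{25\beta+\beta'}\Big)^{1/c},\qquad\Lambda=\frac{R^{1-c}}{24\beta}.$$
For bounded $d$, Theorem 1.1 follows from $k\le n$. We may therefore assume $\Lambda\ge1$.

### 3.1 Warmup

We first construct a random recovery set that is spread out. This already settles the cases $q=2$ and $c=1/q$. The starting point is a version of [BGKL, Lemma 3.5].

**Lemma 3.1.** *If $|\partial_+U|+\beta'|U|^c<d$, then $U$ is correctable.*

*Proof.* We use induction on $|U|$, the empty set being correctable. Choose $S\subseteq U$ with $|S|\le\beta|U|^c$ such that each component $U'$ of $G[U\setminus S]$ has $|U'|\le|U|/2$. Then
$$|\partial_+U'|+\beta'|U'|^c\le|\partial_+U|+(\beta+2^{-c}\beta')|U|^c=|\partial_+U|+\beta'|U|^c<d.$$
So each $U'$ is correctable, and so is their union $U\setminus S$. The set $S\cup\partial_+U$ has fewer than $d$ elements and contains $\partial_+(U\setminus S)$. By expansion, $U$ is correctable. ∎

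The next lemma adds costs to [BGKL, Lemma 3.6]. The recursion is in the style of Frederickson [Fr].

**Lemma 3.2.** *There is a number $M\asymp n/R$ such that, for every cost $w$ on $V$, some recovery set $X$ satisfies*
$$|X|\le Md\qquad\text{and}\qquad w(X)=O\big(n^{1/p}R^{c-1}\|w\|_q\big).$$

*Proof.* We build a binary tree whose nodes are pairs $(U,T)$ of disjoint sets with $\partial_+U\subseteq T$. The *load* of a node is $x=|U|+\Lambda|T|$. The root is $(V,\emptyset)$.

A node of load $x>R$ is split as follows. Let $\nu$ be $1$ on $U$ and $\Lambda$ on $T$. Apply (4) to $U\cup T$, with the cost that equals $w$ on $U$ and $0$ on $T$. Since $|U\cup T|\le x$, this gives a partition $U\cup T=A_0\sqcup S\sqcup A_1$ with no edge between $A_0$ and $A_1$, and
$$\nu(A_i)\le\tfrac23x,\qquad |S|\le2\beta x^c,\qquad w(S\cap U)\le2\beta x^{c-1/q}\|w|_U\|_q .$$
The children are $(U\cap A_i,\ (T\cap A_i)\cup S)$ for $i=0,1$. Because $\Lambda|S|\le\frac{x}{12}(R/x)^{1-c}$, their loads $x_i=\nu(A_i)+\Lambda|S|$ satisfy
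$$x_i\le\tfrac34x,\qquad x\le x_0+x_1\le x\big(1+(R/x)^{1-c}\big).\tag{5}$$
In particular, the tree is finite.

Let $X$ be the union of the sets $S\cap U$ over the split nodes. The sets $U$ at the leaves are decoupled and partition $V\setminus X$. Each has $|U|\le R$ and $|\partial_+U|\le R/\Lambda=24\beta R^c$, so it is correctable by Lemma 3.1. Hence $X$ is a recovery set.

To count nodes, give the root a *share* of $n$, and divide each share between the two children in proportion to their loads. By (5), passing to a child multiplies the ratio of load to share by at most $1+(R/x)^{1-c}$. Along any branch, the loads of the split nodes exceed $R$ and decrease geometrically. The ratio is therefore $O(1)$ at every split node.

Fix $t=(4/3)^iR$ with $i\ge0$, and consider the nodes with load in $(t,4t/3]$. By (5), none is an ancestor of another. Their shares sum to at most $n$, so there are $O(n/t)$ of them, and their sets $U$ are disjoint. They contribute $O(nt^{c-1})$ to $|X|$. By Hölder's inequality, their contribution to $w(X)$ is
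$$O\big(t^{c-1/q}(n/t)^{1/p}\|w\|_q\big)=O\big(n^{1/p}t^{c-1}\|w\|_q\big).$$
Sum over $i$, and note that $nR^{c-1}\asymp(n/R)d$. ∎

**Lemma 3.3.** *If $q<\infty$, there is a random recovery set $X$, always of size at most $Md$, whose marginals $\rho_v=\Pr[v\in X]$ satisfy $\sum_v\rho_v^p=O(MR^\theta)$.*

*Proof.* Let $\rho$ minimize $\sum_v\rho_v^p$ over the convex hull of the indicator vectors of recovery sets of size at most $Md$. Moving $\rho$ toward any such set $X$ cannot decrease this sum. Differentiating gives $\sum_{v\in X}\rho_v^{p-1}\ge\|\rho\|_p^p$.

Apply Lemma 3.2 with $w=\rho^{p-1}$, for which $\|w\|_q=\|\rho\|_p^{p-1}$. We obtain $\|\rho\|_p=O(n^{1/p}R^{c-1})$, that is, $\|\rho\|_p^p=O(nR^{\theta-1})$. ∎

Take two independent samples $X$ and $X'$. The sets $V\setminus X$ and $X\setminus X'$ are correctable, so Lemma 2.1(5) gives
$$k\le\mathbb E|X\cap X'|=\sum_v\rho_v^2\le\sum_v\rho_v^p=O\big(n\,d^{-p(1-c)/c}\big).\tag{6}$$
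The exponent $p(1-c)/c$ equals $\gamma(c,q)$ when $q=2$. It also does so when $c=1/q$, where both equal $1/c$. But for $p\le1+c$, it is no better than the exponent in (2).

### 3.2 Proof of Theorem 1.1

**Theorem** (Theorem 1.1, formal). *Let $\beta\ge1$, $q\in[2,\infty]$ and $c\in(0,1)$ with $c\ge1/q$. There is $\alpha=\alpha(\beta,c,q)$ such that every $[\![n,k,d]\!]$ stabilizer code with $s_{G,q}(r)\le\beta r^c$ for all $r$ satisfies $kd^{\gamma(c,q)}\le\alpha n$.*

We will sample $J$ recovery sets and cut their union. Cutting it into pieces of size less than $d$ would gain nothing over (2), so we need pieces about $J$ times larger. Such a piece may meet one of the samples in a set that is not correctable. For each sample, however, this happens in at most $M$ pieces. It is therefore enough that every piece has small logical rank.

**Lemma 3.4.** *Suppose $c>1/q$. For every nonempty $H\subseteq V$ and every cost $w$ on $H$, there is a set $Y\subseteq H$ such that*

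1. *$|X\cap Y|\ge k/4$ for every recovery set $X\subseteq H$ with $|X|\le Md$, and*
2. *$w(Y)=O\big(M^{1-c}|H|^{c-1/q}\|w\|_q\big)$.*

*Proof.* We build a tree of subsets with root $H$. A node $U$ is split whenever $\kappa(U)>k/M$. To split it, remove a separator given by (3) with $\nu\equiv1$, and let the children be the remaining components. Each child has size at most $|U|/2$, so the tree is finite. Let $Y$ be the union of the removed separators. The leaves are decoupled, partition $H\setminus Y$, and have $\kappa\le k/M$.

Let $X$ be as in part 1. At most $M$ leaves $U$ have $|X\cap U|\ge d$, and every other leaf has $\kappa(X\cap U)=0$. By Lemma 2.2,
$$2k-4|X\cap Y|\le\kappa(X\setminus Y)=\sum_{U\text{ leaf}}\kappa(X\cap U)\le M\cdot\frac kM=k.$$
This proves part 1.

For part 2, consider the split nodes with size in $(t/2,t]$. None is an ancestor of another, so they are disjoint. Counting vertices, there are at most $2|H|/t$ of them. Counting logical rank with Lemma 2.2(2), there are at most $2M$. By (3) and Hölder's inequality, their separators have total cost at most
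$$\beta\,t^{c-1/q}\min\{2M,\,2|H|/t\}^{1/p}\|w\|_q .$$
Sum this over $t=2^i|H|/M$ with $i\in\mathbb Z$. The terms decay geometrically as $i\to-\infty$ because $c>1/q$, and as $i\to+\infty$ because $c<1$. The total is
$$O\big((|H|/M)^{c-1/q}M^{1/p}\|w\|_q\big),$$
which is the claimed bound. ∎

*Proof of Theorem 1.1.* By (6), we may assume $c>1/q$.

If $q=\infty$, apply Lemma 3.4 with $w\equiv1$ and with $H$ a recovery set of size at most $Md$. This gives $k=O(Md^c)=O(nd^{c-1/c})$, as required.

Now let $q<\infty$, and put
$$J=\big\lceil R^{(1-c)(p-1)^2}\big\rceil .$$
Since $(p-1)(q-1)=1$ and $c-\theta=(1-c)(p-1)$, we have $J^{q-1}\asymp R^{c-\theta}\asymp d/R^\theta$.

Draw $X_1,\dots,X_J$ independently as in Lemma 3.3, and set
$$H=\bigcup_iX_i,\qquad w=\frac1J\sum_i\mathbf 1_{X_i}.$$
The variable $Jw(v)$ is binomial with mean $J\rho_v$. By Rosenthal's inequality [Ro], a binomial variable of mean $\mu$ has $q$-th moment $O(\mu+\mu^q)$. As $q\ge p$ and $\sum_v\rho_v\le Md$,
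$$\mathbb E\|w\|_q^q=O\Big(J^{1-q}\sum_v\rho_v+\sum_v\rho_v^q\Big)=O\big(J^{1-q}Md+MR^\theta\big)=O\big(J^{1-q}Md\big).$$

Fix an outcome with $\|w\|_q=O((JMd)^{1/q}/J)$, and let $Y$ be given by Lemma 3.4. Since $|H|\le JMd$,
$$\frac k4\le\frac1J\sum_i|X_i\cap Y|=w(Y)=O\Big(\frac{M^{1-c}(JMd)^c}{J}\Big)=O\Big(\frac{Md^c}{J^{1-c}}\Big).$$
Finally, $Md^c\asymp n\,d^{-(1-c^2)/c}$ and $J^{1-c}\asymp d^{(1-c)^2/(c(q-1)^2)}$. ∎

### 3.3 Proof of Theorem 1.2

**Theorem** (Theorem 1.2, formal). *Let $c\in[1/2,1)$ and $q\in[2,\infty)$. There are constants $\alpha,\beta>0$ and a family of CSS codes, with bounded check weights, bounded qubit degrees and $d\to\infty$, such that $s_{G,q}(r)\le\beta r^c$ for all $r$ and $kd^{\gamma(c,q)}\ge\alpha n$.*

For $(c,q)=(1/2,2)$, the planar surface code has these properties by Lemmas 2.5 and 2.6. We exclude this case from now on.

We start from a good LDPC code and fill certain 4-cycles of its Tanner graph with a planar cellulation $P$. The cellulation contains one bundle of curves for each scale $r$. A random curve of that bundle will separate subgraphs of size $r$.

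**The base code.** For infinitely many $m$, there is a CSS code with parameters $[\![m,\Omega(m),\Omega(m)]\!]$ whose Tanner graph has bounded degree [PK, LZ]. Take $m$ large. We write $x$ for its $X$-checks, $y$ for its qubits and $z$ for its $Z$-checks. A qubit that lies in no check of one type is fixed by a weight-one stabilizer, and we delete it. We also delete empty checks.

Following [LLH], pair up the common qubits of each $x$ and $z$. Each pair $\{y,y'\}$ defines a *square* $(x,y,z,y')$. There are $O(m)$ squares, and every Tanner path $x,y,z$ lies in exactly one.

The *link* of a check is the graph on its support with an edge $yy'$ for each square containing the check. A component of a link meets every check of the other type evenly and has bounded size, so it supports a stabilizer. Replacing each check by the components of its link preserves the code, the pairings and the qubit degrees. We may therefore assume that all links are connected.

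**Parameters.** Put $D=1/(1-c)\ge2$ and $b=(D-1+(p-1)^2)/D$. Then $1/2\le b\le1$ and $b<D-1$. We can therefore choose powers of two $\ell\le L$ with
$$\ell\asymp L^b,\qquad m\ell\asymp L^{D-1},$$
taking $\ell=L$ if $p=2$. Write $L=2^K\ell$, and let $\ell_j=2^j\ell$ for $0\le j\le K$. Put
$$\lambda=D-p>0,\qquad\sigma=\ell L^{1-p},\qquad\tau=p/2 .$$
If $p<2$, then $p-1<\tau<1$. Substitution gives $L^\lambda/m\asymp\sigma$ and $\ell^\lambda/m\asymp\sigma^{1-p}$. Hence
$$\ell_j^\lambda/m\asymp\sigma\,2^{-\lambda(K-j)}\asymp\sigma^{1-p}\,2^{\lambda j},\qquad\sigma^p\asymp2^{\lambda K}.\tag{7}$$
Let $a_i$ be the least of $1,2,4,\dots$ that is at least $\sigma2^{-\lambda i/\tau}$. Since $\sigma\le\ell$, we have $a_i\le\ell$.

**The cellulation.** Let $N=1+\sum_j\ell_j$. In the square $[0,N]^2$, draw the boundary and all horizontal and vertical lines at integer coordinates, with a vertex wherever two lines meet. Divide $\{1,\dots,N-1\}$ into consecutive intervals $I_0,\dots,I_K$ with $|I_j|=\ell_j$. The horizontal lines indexed by $I_i$ cross the vertical lines indexed by $I_j$ in a rectangle. We enlarge this rectangle by $1/3$ on each side and call it *block* $(i,j)$.

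This grid has too many vertices. Whenever $\tau(K-j)<i\le j$, we *pinch* block $(i,j)$ as follows.

- Erase its interior, and draw at its center a vertical path with $a$ vertices, the *spine*. Here $a=a_i$ if $i<j$, and $a=1$ if $i=j$.
- Merge the $\ell_j$ lines arriving from below by a complete binary tree, and join its root to the lowest vertex of the spine. Do the same from above, using the highest vertex.
- Divide the $\ell_i$ lines arriving from the left into $a$ equal consecutive groups. Merge each group by a complete binary tree, and join the roots, in order, to the spine vertices. Do the same from the right.

Each line is rerouted through the trees and the spine, and leaves the block where it did before. Let $\iota$ be the reflection that swaps the two coordinates. We alter block $(j,i)$ by the mirror image of this operation, and we draw the blocks $(i,i)$ symmetrically.

Next, add the main diagonal as a path, passing through the center of each pinched diagonal block. The resulting plane graph has bounded degree. It is 2-connected, being the union of the boundary cycle and of paths between distinct boundary vertices. So each face is bounded by a cycle. Triangulate the faces below the diagonal in a zigzag, adding at most two edges at each corner of a face and allowing parallel edges. Reflect these edges by $\iota$.

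The result is an $\iota$-symmetric triangulation $P$ of bounded degree. Let $\Omega_t$ be the union of the $t$-th vertical line and the $t$-th horizontal line, after rerouting.

**Lemma 3.5.**

1. *$P$ has $O(\ell L)$ cells.*
2. *For $t\in I_0$, the set $\Omega_t$ meets no pinched block, so it is a straight cross.*
3. *Let $t$ be uniform in $I_j$. A vertex outside the pinched blocks lies on $\Omega_t$ with probability at most $2/\ell_j$. The sum of $\Pr[v\in\Omega_t]^p$ over the vertices of the pinched blocks is $O(\ell_j^\lambda/m)$.*

*Proof.* If $p=2$, then $K=0$, nothing is pinched, and all claims are clear. Let $p<2$.

Up to reflection, the number of vertices in unpinched blocks is at most
$$\sum_j\ \sum_{i\le\tau(K-j)}\ell_i\ell_j\le2\ell L\sum_j2^{-(1-\tau)(K-j)}=O(\ell L).$$
A pinched block $(i,j)$ with $i\le j$ has $O(\ell_j)$ vertices. These blocks and the boundary therefore contribute $O((K+1)L)=O(\ell L)$ vertices. This proves part 1. Part 2 holds because pinching requires $j\ge i>0$.

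For part 3, a vertex outside the pinched blocks lies on at most two lines. Consider a pinched block $(i,j)$ with $i\le j$. Since $p>1$, a random vertical line from $I_j$ contributes $a+2\sum_{e\ge0}2^{e(1-p)}=O(a)$ to the sum. A random horizontal line from $I_i$ contributes $O(\sum_{e\ge0}(2^ea)^{1-p})=O(a^{1-p})$. A given $j$ is the smaller index of at most $1+j/\tau$ pinched pairs. So the sum in part 3 is at most a constant times
$$(1+j/\tau)\,a_j^{1-p}+\sum_{\tau(K-j)<i\le j}a_i ,$$
where the second term also covers the diagonal block.

The first term is at most $(1+j/\tau)\,\sigma^{1-p}2^{\lambda j(p-1)/\tau}$. This is $O(\sigma^{1-p}2^{\lambda j})$ because $p-1<\tau$.

The second term is at most $K+1+O(\sigma2^{-\lambda(K-j)})$. If it is nonzero, then $j>\tau(K-j)$, so $K-j<K/(1+\tau)$. As $1+\tau>p$, (7) then gives
$$\sigma2^{-\lambda(K-j)}=\Omega\Big(2^{\lambda K\left(\frac1p-\frac1{1+\tau}\right)}\Big)=\Omega(K+1).$$
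By (7), both terms are $O(\ell_j^\lambda/m)$. ∎

**The code.** For each square $F=(x,y,z,y')$, take a copy $P_F$ of $P$. Label its corners $(0,0),(N,0),(N,N),(0,N)$ by $x,y,z,y'$ respectively, and label each side by its two corners. The *position* of a vertex on a side $xy$ is its distance along that side from $x$. On a side $yz$, it is the distance from $y$. Thus $\Omega_t$ meets each of the four sides exactly at position $t$.

For each $x$, glue the squares containing $x$ along equally labeled sides $xy$, preserving positions. Call the resulting complex $\Sigma_x$. It is a cone with apex $x$, so it is contractible.

For each $y$, let $T_y$ be a star with one arm of $N$ edges for each $z\ni y$. If $x\ni y$, the sides $yz$ in $\Sigma_x$ form a copy of $T_y$. Let $\phi_x:T_y\to\Sigma_x$ be this identification.

We define a CSS code by a chain complex $C_2\to C_1\to C_0$ over $\mathbb F_2$.

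- The $X$-checks, a basis of $C_0$, are the vertices of the complexes $\Sigma_x$.
- The qubits, a basis of $C_1$, are the edges of the $\Sigma_x$ and the vertices of the $T_y$.
- The $Z$-checks, a basis of $C_2$, are the faces of the $\Sigma_x$, the edges of the $T_y$, and the base checks $z$.

Cells of $\Sigma_x$ have their usual boundary. For a vertex $v$ of $T_y$, an edge $uv$ of $T_y$, and a base check $z$, put
$$\partial v=\sum_{x\ni y}\phi_x(v),\qquad\partial(uv)=u+v+\sum_{x\ni y}\phi_x(uv),\qquad\partial z=\sum_{y\in z}(\text{tip of arm }z\text{ of }T_y).$$
Then $\partial\partial(uv)=0$ directly. Also $\partial\partial z=0$, because the $z$-corner of each square containing $z$ occurs twice. Check weights and qubit degrees are bounded, and $n=O(m\ell L)$.

**Lemma 3.6.** *This code has $k=\Omega(m)$ and $d=\Omega(m\ell)$.*

*Proof.* Let $\pi$ send each vertex of $\Sigma_x$ to $x$, each vertex of $T_y$ to $y$, each $z$ to itself, and all other basis elements to $0$. This is a surjective chain map onto the complex of the base code. Its kernel contains the reduced chain complexes of the $\Sigma_x$, and the quotient by these is the sum of the shifted reduced chain complexes of the $T_y$. All of these are exact. So $\pi$ induces isomorphisms on homology and cohomology, and $k$ equals the dimension of the base code.

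*Cycles.* Let $g\in C_1$ be a cycle that is not a boundary. For $t\in I_0$, call a square $F$ *clean* if no edge of $g$ in $P_F$ has an end on $\Omega_t$. An edge lies in $O(1)$ squares and touches at most four of these crosses in each. We can therefore fix $t\in I_0$ for which only $O(|g|/\ell)$ squares are not clean.

Divide the vertices of each square into four quadrants, one per corner, according to whether each coordinate exceeds $t$. An edge between two quadrants has an end on $\Omega_t$. Let $e_{yz}$ be the parity of the number of vertices of $g$ on arm $z$ of $T_y$ at positions greater than $t$. Let $e_y$ be the parity of the number of other vertices of $g$ in $T_y$. Then $(\pi g)_y=e_y+\sum_{z\ni y}e_{yz}$.

Sum the equations $\partial g=0$ over the $z$-quadrant of a clean square $(x,y,z,y')$. This gives $e_{yz}=e_{y'z}$. If all squares containing $z$ are clean, connectivity of the link shows that $e_{yz}$ has a common value $e_z$ for all $y\in z$. For every other $z$, set $e_z=0$.

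Now suppose all squares containing $y$ are clean, and pick $x\ni y$. Summing $\partial g=0$ over the union of the $y$-quadrants in $\Sigma_x$ gives $e_y=0$.

Hence $(\pi g)_y=\sum_{z\ni y}e_z$ for all but $O(|g|/\ell)$ base qubits $y$. The nonzero class of $\pi g$ thus has a representative of weight $O(|g|/\ell)$, so $|g|=\Omega(m\ell)$.

*Cocycles.* Let $g$ be a cocycle that is not a coboundary. Write $g=\pi^*g_0+\delta f$, where $g_0$ is a nontrivial cocycle of the base code and $f$ is a function on the vertices of the $\Sigma_x$. Then $g(uv)=f(u)+f(v)$ on each edge of $\Sigma_x$, and
$$g(v)=g_0(y)+\sum_{x\ni y}f(\phi_x(v))\qquad\text{for }v\in T_y .$$

Let $t\in I_0$. The copies of $\Omega_t$ in $\Sigma_x$ form a connected graph, because the link of $x$ is connected. If $g$ vanishes on its edges, then $f$ takes a constant value $f_x$ on it. For every other $x$, set $f_x=0$.

Suppose $g$ vanishes on these graphs for all $x\ni y$, and on the vertices of $T_y$ at position $t$. Evaluating $g$ at one such vertex gives $g_0(y)=\sum_{x\ni y}f_x$. Each qubit in the support of $g$ spoils $O(1)$ pairs $(y,t)$. So for some $t$, the equation holds for all but $O(|g|/\ell)$ base qubits. As before, $|g|=\Omega(m\ell)$. ∎

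**Lemma 3.7.** *The connectivity graph of this code satisfies $s_{G,q}(r)=O(r^c)$.*

*Proof.* Let $\Sigma$ be the graph obtained by gluing all the $P_F$ along all equally labeled sides and corners. It has bounded degree and $O(m\ell L)=O(L^D)$ vertices. Place each edge qubit at one of its ends, and place each vertex of $T_y$ at its copy in $\Sigma$. Each vertex receives $O(1)$ qubits, and qubits in a common check land at bounded distance. By Lemma 2.5, it suffices to bound $s_{\Sigma,q}$.

Let $U\subseteq V(\Sigma)$ have $r$ vertices, with mass $\nu$ and cost $w$. Choose the least $j$ with $\ell_j\ge r^{1/D}$, or $j=K$ if there is none. Then $\ell_j=\Omega(r^{1/D})$, and $\ell_j\le2r^{1/D}$ unless $j=0$.

Choose $t\in I_j$ uniformly, and let $S_t$ be the union of the copies of $\Omega_t$ in all squares. By Lemma 3.5 and the identity $\theta=1-p/D=\lambda/D$,
$$\sum_{v\in U}\Pr[v\in S_t]^p=O\big(r\ell_j^{-p}+\mathbf 1_{j>0}\,\ell_j^\lambda\big)=O(r^\theta).$$
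By Hölder's inequality, some $t$ has $w(S_t\cap U)=O(r^{c-1/q}\|w\|_q)$.

The four points at position $t$ divide the boundary of $P_F$ into four arcs, each containing one corner. By planarity, every path in $P_F$ between different arcs meets $\Omega_t$. Label each side vertex outside $S_t$ by the corner of its arc. These labels agree under the gluing, so all side vertices in one component of $\Sigma-S_t$ have the same label. Each component therefore lies in $O(1)$ squares.

Folding every square along its diagonal maps $\Sigma$ to the lower half of $P$, which is a planar graph of bounded degree. This map sends edges to edges, and it has bounded fibers on each component of $\Sigma-S_t$. By Lemmas 2.5 and 2.6, these components have $q$-separation profile $O(\sqrt r)=O(r^c)$.

At most one component of $\Sigma[U\setminus S_t]$ has more than half of the mass. Separating it costs a further $O(r^{c-1/q}\|w\|_q)$ and completes a $\nu$-separator of $U$. ∎

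*Proof of Theorem 1.2.* We have $(D-1)\gamma(c,q)=1+b$. By Lemma 3.6, $d=\Omega(L^{D-1})$, so
$$kd^{\gamma(c,q)}=\Omega(mL^{1+b})=\Omega(m\ell L)=\Omega(n).$$
Lemma 3.7 gives the profile bound. If independent generators are wanted, discarding redundant ones only removes edges from $G$. ∎

### 3.4 Proof of Corollary 1.3

In each case we verify one condition of Lemma 2.4 and apply Theorem 1.1. Let $|U|=r$.

*Part 1.* We check condition 3 with a Cheeger-type sweep. The case $r=1$ is trivial, so let $r\ge2$, and scale $w$ so that $\sum_Uw^q=r$. Let $W\subseteq U$ have more than $2r/3$ vertices. Then $h_p(G[W])\le\eta$ for some positive $\eta=O(r^{c-1})$ independent of $W$.

Subtract a median from a minimizing function, and keep the better of its positive and negative parts. This gives a nonzero $f\ge0$, supported on at most half of $W$, with $\sum_{uv}|f(u)-f(v)|^p\le\eta^p\sum_vf(v)^p$. Let $g(v)\ge0$ be the largest decrease of $f$ from $v$ to a neighbor in $W$, or $0$ if there is none. Then $\sum g^p\le\eta^p\sum f^p$.

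Let $A_t=\{v:f(v)^p>t\}$, and let $S_t$ consist of the vertices of $A_t$ with a neighbor in $W\setminus A_t$. A vertex $v$ lies in $S_t$ for an interval of $t$ of length at most $pf(v)^{p-1}g(v)$. By Young's inequality,
$$\int_0^\infty w(S_t)\,dt\le p\sum wf^{p-1}g\le p\eta\sum\big(w^qf^p+(g/\eta)^p\big)\le p\eta\int_0^\infty\sum_{v\in A_t}\big(1+w(v)^q\big)\,dt .$$
So some nonempty $A_t$ has $w(S_t)\le p\eta\sum_{A_t}(1+w^q)$.

Start with $W=U$. Add $S_t$ to the separator, delete $A_t$ from $W$, and repeat until $|W|\le2r/3$. Every remaining component has at most $2r/3$ vertices, and the total cost is at most $2p\eta r=O(r^c)$.

*Part 2.* We check condition 2 with a random hyperplane, as in [KB]. By the centerpoint theorem in the Klein model, there is a point $o$ such that every open half-space whose boundary contains $o$ has mass at most $\frac{D}{D+1}\nu(U)$. Let $\Delta$ bound the diameter of the checks. Remove all qubits within distance $\Delta$ of a uniformly random hyperplane through $o$. This is a $(\nu,\frac{D}{D+1})$-separator.

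Consider a point at distance $t$ from $o$ in the unit direction $e$. Its distance $\delta$ from the hyperplane with unit normal $e'$ satisfies $\sinh\delta=|\langle e,e'\rangle|\sinh t$. It is therefore removed with probability $O(\exp(-t))$.

There are $O(\exp((D-1)t))$ qubits within distance $t$ of $o$. So the $i$-th nearest qubit of $U$ is removed with probability $O(i^{-1/(D-1)})$. For $p<D-1$, the $p$-th powers of these probabilities sum to $O(r^{1-p/(D-1)})$. This is condition 2 with $c=1-1/(D-1)$, and $c>1/q$ holds. Take $p=2$ if $D\ge4$, and take $p$ sufficiently close to $2$ if $D=3$.

*Part 3.* We check condition 2 with a random sphere, as in [HP]. Suppose every ball is covered by $Q$ balls of half its radius. Let $t\ge0$ be the least integer such that some ball $B(o,t)$ has mass at least $\nu(U)/(2Q^2)$. If there is no such ball, the empty set is a $\nu$-separator. If $t=0$, remove $o$.

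Otherwise, $B(o,2t)$ is covered by $Q^2$ balls of radius $t/2$, so it has mass at most $\nu(U)/2$. Remove the sphere about $o$ of a uniformly random integer radius in $[t,2t]$. The squared marginals sum to $O(\min\{r,t^D\}/t^2)=O(r^{1-2/D})$.

In every case, each component has mass at most $(1-1/(2Q^2))\nu(U)$. So condition 2 holds with $q=2$ and $c=1-1/D$. ∎

## 4 Conclusions

For stabilizer codes, the trade-offs of [BGKL] and [BPT] are the two ends of one family of bounds, indexed by the norm in which separator costs are measured. For $c\ge1/2$ and finite $q\ge2$, each bound in this family is attained up to a constant factor.

We have not proved tightness for $c<1/2$. Our cellulation contains large grids, which force a profile of order at least $\sqrt r$.

**Question 4.1.** Is the exponent $\gamma(c,q)$ optimal when $1/q<c<1/2$?

The spectral statement in Corollary 1.3 also stops short of $c=1/2$, where the geometric series in Lemma 2.4(3) diverges.

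**Question 4.2.** If every induced subgraph $H$ of the connectivity graph has $\lambda_2(H)=O(1/|H|)$, must $kd^2=O(n)$?
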